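\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\mcf}{Mis\`ere Connect Four\xspace}
\newcommand{\mck}{Mis\`ere Connect $k$\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Standard \mcf Lasts 37 Moves,\\ but Some Larger Boards Have Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \mck, two players drop pieces into a grid of width $w$ and height $h$, and whoever first lines up $k$ of their own pieces loses. Steele and Larremore determined the winner and gave explicit winning strategies, called take-even strategies. This paper asks whether the winner can finish sooner. On the standard board the answer is no: optimal play lasts exactly 37 moves. The answer is also no whenever $w\geq k\geq8$ and $h\geq2$, where optimal play lasts exactly $1+wh-2\lfloor h/2\rfloor\lfloor w/k\rfloor$ moves. However, this formula fails for \mcf itself. For $k=3,4,5$, on all sufficiently wide and tall boards of even height, we construct a win that is faster by a small constant factor. We also prove that, on boards of even height with $w\geq k\geq3$, a constant factor is the most that can be saved. All strategies are explicit, and no proof relies on a computer.
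\end{abstract}

\section{Introduction}

Once the winner of a game is known, the next question is how long the loser can resist. In ordinary Connect Four, for example, the first player wins~\cite{allis}, and can do so by move 41 (see~\cite{adams}). For games in which a player tries to \emph{avoid} a pattern, the study of fast wins was begun by Hefetz, Krivelevich, Stojakovi\'c, and Szab\'o~\cite{hefetz}. Such games have a natural deadline, since nobody can outlast the largest pattern-free position available to them. Bar\'at and Stojakovi\'c~\cite{barat} showed that in several games on the complete graph, the loser can come within a constant number of moves of this deadline.

\mck has a deadline of its own. Steele and Larremore~\cite{sl} proved that when $w\geq k\geq3$ and $h\geq2$, the first player (P1) wins if $w$ and $h$ are both odd, and the second player (P2) wins otherwise. When $h$ is even, P2 wins by the \emph{take-even} strategy, always playing directly on top of P1. When $h$ is odd, the winner uses a delayed version that treats the bottom row separately. These strategies finish by move
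\begin{equation}\label{eq-T}
T(k,w,h)=1+wh-2\left\lfloor \frac h2\right\rfloor\left\lfloor \frac wk\right\rfloor ,
\end{equation}
which is move 37 on the standard board. For even $h$, this bound appears in the proof of Corollary~1 of~\cite{sl}, and for odd $h$ it follows from the same count. We know of no earlier improvement to it, and of no earlier lower bound.

It is tempting to think that the bound is obviously exact. A loser who stays out of every $k$th column can never connect horizontally or diagonally, and seems able to wait until all other columns are full. But the winner is free to play in the avoided columns. A loser who ignores these moves may run out of safe places to stack, and a loser who answers them has to worry about diagonals again.

This paper shows that the importance of this dilemma depends on $k$ and $h$. The loser can escape it when $h$ is even and at most $2k-2$, which includes the standard board, and at every height $h\geq2$ when $k\geq8$. In these cases the strategies of~\cite{sl} cannot be improved by even one move. For $k=3,4,5$, on large boards of even height, the winner can exploit it to save a positive fraction of the game. We do not settle whether~\eqref{eq-T} is always exact for $k=6$ and $k=7$. Table~\ref{table-summary} collects the results.

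\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|}
\multicolumn{2}{c}{Exact lengths, $w\geq k\geq3$}\\
\hline
standard board ($k=4$, $w=7$, $h=6$) & $37$\\
$h$ even and $h\leq 2k-2$ & $T(k,w,h)$\\
$k\geq8$ and $h\geq2$ & $T(k,w,h)$\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|l|c|c|c|c|c|c|}
\multicolumn{7}{c}{Fraction of the board filled as $w,h\to\infty$, with $h$ even}\\
\hline
$k$ & $3$ & $4$ & $5$ & $6$ & $7$ & $\geq8$\\
\hline
take-even~\cite{sl} & $2/3$ & $3/4$ & $4/5$ & $5/6$ & $6/7$ & $1-1/k$\\
improved upper bound & $9/14$ & $227/304$ & $167/210$ & & & \\
lower bound & $1/7$ & $1/2$ & $1/2$ & $2/3$ & $2/3$ & $1-1/k$\\
\hline
\end{tabular}
\caption{The length of \mck under optimal play.}
\label{table-summary}
\end{table}

Our strategies build on familiar tools. Answering on top of the opponent, and pairing cells in different columns, are both central to Allis's analysis of Connect Four~\cite{allis}. Pairing neighbors to keep one row safe is the argument behind Theorem~3 of~\cite{sl}, which is credited there to a referee. We add a rule for managing two columns together, which defends against diagonals at any height, and a construction that creates spare moves for the winner.

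\section{Rules and Notation}

The players alternate, with P1 first. A move puts a piece in the lowest empty cell of a column. A \emph{line} is a set of $k$ consecutive cells in a horizontal, vertical, or diagonal direction, and a player who completes a line of their own pieces loses at once. Throughout, the board is finite, $w\geq k\geq3$, and $h\geq2$.

We call the player who has a winning strategy the \emph{attacker} and the other player the \emph{defender}. By~\cite{sl}, the defender is P1 when $wh$ is even and P2 when $wh$ is odd. The \emph{length} $L(k,w,h)$ is the least $N$ such that the attacker can force the defender to lose on or before move $N$, counting the moves of both players.

Columns are numbered $1,\dots,w$. Put $H=2\lfloor h/2\rfloor$. As in~\cite{sl}, rows are numbered $1,\dots,H$ from the bottom when $h$ is even, and $0,\dots,H$ when $h$ is odd. In either case, \emph{the next cell of a non-full column lies in an odd row exactly when the column has an even number of empty cells.} We write $(c,r)$ for the cell in column $c$ and row $r$. The \emph{height} of a column is its current number of pieces. A \emph{window} is a set of $k$ consecutive columns. A \emph{cover} is a move directly on top of the opponent's last move.

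With this numbering, the winning strategies of~\cite{sl} (Corollary~1, Theorem~2, and Corollary~2 there) never play in row~1. Just before the defender's losing move, every window therefore contains a column whose rows $1,\dots,H$ are empty. There are $\lfloor w/k\rfloor$ disjoint windows, so
\begin{equation}\label{eq-upper}
L(k,w,h)\leq T(k,w,h).
\end{equation}

\section{Timing the game}

We proceed in four parts. The first treats the standard board, together with other short boards. The second develops a defense for boards of any height and finds the exact length for $k\geq8$. The third gives lower bounds for smaller $k$. The fourth constructs faster wins for $k=3,4,5$.

\subsection{\mcf on the standard board}

Suppose the defender stays out of every $k$th column. Then an available column can become unplayable only by filling up, or by having $k-1$ of the defender's pieces on top. On a short board, either event means that the defender has already used half of the column.

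\begin{theorem}\label{thm-short}
If $h$ is even and $h\leq2k-2$, then $L(k,w,h)=T(k,w,h)$. In particular, \mcf on the standard board lasts exactly $37$ moves.
\end{theorem}
\begin{proof}
The defender is P1. Call a column \emph{usable} if its number is not a multiple of $k$. For as long as possible, P1 plays as follows. If P2 has just played in a usable column without filling it, P1 covers. Otherwise, P1 makes any non-losing move in a usable column.

The usable columns contain only vertical lines, so a cover never loses. Also, P2 never owns two vertically adjacent cells in a usable column.

Consider the first time that the strategy offers no move. Each usable column is either full, and then contains at least $h/2$ pieces of P1, or has $k-1\geq h/2$ pieces of P1 on top. Thus P1 has made at least $(w-\lfloor w/k\rfloor)h/2$ non-losing moves, and cannot lose before move $1+(w-\lfloor w/k\rfloor)h=T(k,w,h)$. Together with~\eqref{eq-upper}, this proves the theorem.
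\end{proof}

\subsection{\mck with $k\geq8$}

On a tall board, losing the use of a column is expensive, so our defender will answer moves in the avoided columns. These answers all land in even rows. A horizontal or diagonal line through such an answer is again in an even row two columns away, four columns away, and so on. It would therefore suffice to stay out of the even rows in one of those columns. The following lemma lets the defender do so in at least one of two named columns, although the attacker may influence which one.

Designate some columns as \emph{sealed}, and arrange some of the others into disjoint pairs, called \emph{twins}. Twins need not be adjacent. Call a cell \emph{required} unless it lies in rows $1,\dots,H$ of a sealed column.

\begin{lemma}\label{lemma-twins}
For any choice of sealed columns and twins, the defender has a strategy that supplies a legal move whenever some required cell is empty, and that maintains the following properties.
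\begin{enumerate}
\item[(a)] The defender has no piece in an odd row of a sealed column.
\item[(b)] In each pair of twins, at least one column has no piece of the defender in an even row.
\item[(c)] No column contains five consecutive pieces of the defender.
\item[(d)] If $h$ is even and there are no twins, every move of the defender in an even row is a cover.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide the board into \emph{regions}. Each pair of twins is one region. For each remaining column, rows $1,\dots,H$ form a \emph{column region}. If $h$ is odd, the row-0 cells of these remaining columns are grouped arbitrarily into \emph{floor regions} of two cells each, with one floor region of a single cell when $w$ is odd. Call a region odd or even according to its current number of empty cells.

The defender selects a region by two rules.
\begin{enumerate}
\item \textbf{Stay.} If the attacker has just played in a region that is still not full, play there.
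\item \textbf{Open.} Otherwise, play in a non-full floor region if there is one, and in a non-full region of unsealed columns if there is not.
\end{enumerate}
Within a floor region the defender takes any empty cell, and within a column region there is no choice. Within twins $A$ and $B$, named in a fixed order, a third rule applies.
\begin{enumerate}
\item[3.] \textbf{Twin rule.} Play in $A$ if its next cell is in an odd row or if $B$ is full. Otherwise, play in $B$.
\end{enumerate}
These rules supply a move whenever a required cell is empty. The move respects gravity, because the defender enters a column region only after the attacker has played in it or after all floor regions are full.

\emph{Parity.} Whenever the attacker is to move, exactly one region is odd. This is the region most recently opened or, if none has been opened yet, the one-cell floor region. The claim holds at the attacker's first turn, since the defender moves first exactly when $wh$ is even. If the attacker plays in an even region, that region is not full, and Stay makes it even again. If the attacker plays in the odd region without filling it, Stay makes it odd again. If the attacker fills it, all regions are even, and Open makes one of them odd. This proves the claim.

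Consequently, each region is opened at most once. The defender finds a region \emph{odd} at each move made there before it is opened, and finds it \emph{even} at the opening move and at every later move there.

\emph{Properties (a) and (d).} The column region of a sealed column is never opened, so the defender plays there only when it is odd, that is, in an even row. In any column region, a Stay move is a cover and an Open move is in an odd row. These facts give (a) and (d).

\emph{Property (b).} Suppose that at some time $t$ the defender plays in an even row of $A$. By the twin rule, $B$ is already full. The defender therefore finds the region odd at time $t$, and so also found it odd at every earlier move there. Suppose one of those earlier moves was in an even row of $B$. At that moment $B$ had an odd number of empty cells, so $A$ had an even number. This number was positive, since $A$ still has room at time $t$. The twin rule would then have selected $A$, a contradiction. Thus the full column $B$ has no piece of the defender in an even row.

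\emph{Property (c).} Five consecutive pieces in a column require at least four moves that are not covers. A column without a twin receives at most two such moves: a move in row~0 and an opening move.

Now consider twins. If neither is full when the defender plays there, the twin rule leaves $A$ with an odd number of empty cells. Suppose the next move in the region is the attacker's and fills neither column. If it is in $A$, the twin rule selects $A$, and if it is in $B$, the rule selects $B$. Either way the reply is a cover. The reply is also a cover if one twin was already full before the attacker's move. Hence at most three of the defender's moves in the region are not covers: the first move there, the opening move, and the reply to a move that fills the first of the two columns. This proves (c).
\end{proof}

It remains to place the twins so that every horizontal and diagonal line is blocked.

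\begin{theorem}\label{thm-eight}
If $w\geq k\geq8$ and $h\geq2$, then
\[
L(k,w,h)=1+wh-2\left\lfloor \frac h2\right\rfloor\left\lfloor \frac wk\right\rfloor .
\]
\end{theorem}
\begin{proof}
Seal the columns $k,2k,3k,\dots$. List the unsealed even-numbered columns from left to right, and make twins of the first and second, the third and fourth, and so on. Do the same with the unsealed odd-numbered columns. Any three consecutive entries of either list include a pair of twins.

Let the defender follow Lemma~\ref{lemma-twins}. By (c), the defender never completes a vertical line. Suppose the defender completes some other line. Its columns form a window, which contains exactly one sealed column $s$. By (a), the line meets column $s$ in an even row. Since its slope is $0$ or $\pm1$, it is in an even row in every column of the window with the same parity as $s$. Apart from $s$, there are at least $\lfloor k/2\rfloor-1\geq3$ such columns, and they are consecutive entries of one list. Two of them are twins, contradicting (b).

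The defender thus has a non-losing move whenever a required cell is empty. There are $wh-H\lfloor w/k\rfloor$ required cells, so $L\geq T$. The reverse inequality is~\eqref{eq-upper}.
\end{proof}

\subsection{Lower bounds for smaller $k$}

When $k\leq7$, the windows are too narrow for this placement of twins. By avoiding more columns, the defender can still last for a fixed fraction of the board.

\begin{theorem}\label{thm-fraction}
Let $h$ be even. Then
\[
L(3,w,h)>\frac{(w-2)h}{7},
\qquad\text{and}\qquad
L(k,w,h)>\left(1-\frac1{\lfloor k/2\rfloor}\right)wh\quad\text{for }k\geq4.
\]
\end{theorem}
\begin{proof}
The defender can never complete a line consisting entirely of covers, because the cells directly beneath it would be an earlier line of the attacker.

For $k\geq4$, put $q=2\lfloor k/2\rfloor$. Seal the columns congruent to $0$ or $-1$ modulo $q$, of which there are at most $2w/q$, and apply Lemma~\ref{lemma-twins} with no twins. Property (d) excludes vertical lines and horizontal lines in even rows. Every window contains two sealed columns an odd distance apart. Each remaining line therefore meets a sealed column in an odd row, and is excluded by (a). The defender survives until all unsealed columns are full, which gives the bound.

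For $k=3$, the defender covers whenever possible. Otherwise, the defender \emph{starts} an empty column that is not at distance exactly two from a column started earlier. The defender then receives only odd rows in started columns and only even rows elsewhere. In particular, the attacker can fill only a started column, and each started column is full before another is needed.

A line of the defender would have to contain a non-cover, that is, the bottom cell of a started column. It cannot be vertical, since pieces alternate in every column. If it is horizontal or diagonal, both of its end cells are in odd rows. This gives two started columns at distance two, which is impossible.

When the strategy first offers no move, all started columns are full, and every empty column is at distance two from one of them. Every window contains a started or empty column, since the attacker has no line in row~1. For each started column $c$, at most seven windows meet $\{c-2,c,c+2\}$. There are $w-2$ windows, so at least $(w-2)/7$ columns are full.
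\end{proof}

\subsection{Faster wins for $k=3,4,5$}

We now take the attacker's side. In this subsection $h$ is even, so the attacker is P2.

Against take-even, P1 leaves one column in every $k$ empty and fills the rest with P2's help. To finish sooner, P2 would like to stop covering in some column. P1 could then add only $k-1$ pieces to it, and the rest of the column would be wasted. The obstacle is that P2 needs somewhere else to play each time. Our plan is to use the bottom two rows to create cells that P2 can take safely, and that P1 can neither take nor cover. Figure~\ref{fig-spare} shows one.

\begin{figure}[ht]
\centering
\begin{tabular}{r|c|c|c|c|}
\cline{2-5}
row 5 & & & & \texttt{X}\\ \cline{2-5}
row 4 & & & \texttt{!} & \\ \cline{2-5}
row 3 & \texttt{X} & \texttt{X} & $*$ & \texttt{X}\\ \cline{2-5}
row 2 & \texttt{X} & \texttt{X} & & \\ \cline{2-5}
row 1 & & & & \\ \cline{2-5}
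\end{tabular}
\caption{\textbf{A spare move when $k=4$.} Only the relevant pieces of P1 (\texttt{X}) are drawn. P1 cannot take $*$ because of row~3. Once P2 takes it, P1 cannot cover at \texttt{!} because of the diagonal.}
\label{fig-spare}
\end{figure}

\paragraph{Links.}
Before the game, P2 arranges some columns into disjoint pairs, called \emph{links}. A link between adjacent columns is a \emph{domino}. Put
\[
b_3=14,\qquad b_4=76,\qquad b_5=42 .
\]
Starting from the left, mark off $n=\lfloor w/b_k\rfloor$ consecutive \emph{sections} of $b_k$ columns each. Every section is laid out as follows, where a dot denotes an unlinked column.
\begin{itemize}
\item For $k=3$, a section consists of seven dominoes.
\item For $k=4$, it consists of four copies of the 19-column block
\[
\texttt{.aabMbcc.ddeMeff.gg}
\]
Within each copy, columns with the same letter are linked.
\item For $k=5$, it consists of one domino followed by ten copies of the four-column block
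\[
\texttt{aaM.}
\]
Each \texttt{aa} is a domino. For $1\leq i\leq5$, the \texttt{M} of copy $i$ is linked to the \texttt{M} of copy $i+5$.
\end{itemize}
Columns to the right of the sections are grouped into dominoes from left to right, leaving at most one unlinked column at the wall.

\emph{Every window contains both columns of some link.} To see this, note that an interval containing no whole domino is made of at most one run of non-domino columns and at most one further column on each side. For $k=3$, such an interval has at most two columns. For $k=5$, runs have length at most two, or three at the right wall, so it has at most four columns. For $k=4$, it can have four columns only by containing a whole run \texttt{bMb} or \texttt{eMe}, whose ends are linked.

\paragraph{Spares.}
For $k=4,5$, call the cell $(s,3)$ a \emph{spare} if column $s$ has height two and the following conditions hold.
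\begin{enumerate}
\item[(S1)] P1 owns the other $k-1$ cells of a horizontal line through $(s,3)$.
\item[(S2)] P1 owns the other $k-1$ cells of a diagonal line through $(s,4)$.
\item[(S3)] If $k=4$, then for each $\tau=\pm1$, either P1 owns $(s+\tau,2)$ or $s+2\tau$ is not a linked column.
\end{enumerate}
For $k=3$ there are no spares. Conditions (S1)--(S3) persist once they hold. Hence a spare remains available to P2 until it is used, and P1 loses by playing in its column either before or after that.

\paragraph{The holding strategy.}
After a non-losing move by P1 at $(c,r)$, P2 uses the first rule that applies.
\begin{enumerate}
\item \textbf{Link.} If $r\leq2$ and $c$ is linked to $c'$, play $(c',r)$.
\item \textbf{Hold.} If $r=5$ and at least $k-1$ spares are unreserved, declare column $c$ \emph{held} and reserve $k-1$ of those spares for it. Whenever $c$ is held, whether from this turn or an earlier one, play a spare reserved for $c$.
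\item \textbf{Cover.} Play $(c,r+1)$.
\end{enumerate}

\begin{lemma}\label{lemma-safe}
Let $k\in\{3,4,5\}$ and let $h\geq6$ be even. The holding strategy always supplies a legal move and wins for P2. Before P1's losing move, every held column has height at most $k+3$.
\end{lemma}
\begin{proof}
We first check legality. By induction, two statements hold after each move of P2. First, the two columns of a link have the same number of pieces in rows 1 and 2. Second, every column has even height, except for linked columns of height one, held columns, and columns whose spare has been used.

The first statement makes Link legal. In a held column, P1's pieces from row~5 upward are consecutive, so there are at most $k-1$ of them before P1 loses. Thus the reserved spares suffice, and the height is at most $k+3$. P1 cannot play above a used spare without losing. So when Cover applies, P1 has just played in a column of even height, and there is room above because $h$ is even. Each rule restores both statements.

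Next we show that P2 never connects. The only odd-row cells that P2 takes are spares and row-1 cells of linked columns. Every piece of P2 in an even row above row~2 is a cover.

In rows 1 and 2, P2 owns at most one cell of each link per row, so there is no horizontal line there. In row~3, each piece of P2 has a horizontal neighbor owned by P1, by (S1), so P2 never has three in a row. A horizontal line in a higher row would consist of covers, and P1 would already have lost.

Any other line of P2 occupies $k$ consecutive rows and avoids rows $5,7,9,\dots$, so it lies within rows 1 to 4. This is impossible for $k=5$. It is also impossible for $k=3$, since the line would meet row~3, where P2 has no pieces. For $k=4$, the line contains a used spare $(s,3)$. It is not vertical, since P2 never takes $(s,4)$. It therefore contains $(s+\tau,2)$ and $(s+2\tau,1)$ for some $\tau=\pm1$, and (S3) says that P2 cannot own both.

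Finally, P2 never plays in row~5, so P1 must connect by the time that row is full.
\end{proof}

Fix a game played with this strategy, and consider the position just before P1's losing move. Call a column \emph{short} if its height in this position is at most four, and \emph{tall} otherwise. A column with a used spare is short. Thus P1 owns rows 3 and 5 of every tall column, and every window contains a short column.

Call a section \emph{regular} if every window inside it contains exactly one short column. Comparing consecutive windows shows that the short columns of a regular section form one residue class modulo $k$. A section that is not regular costs P1 extra space directly. The next lemma shows that a regular section gives P2 a spare, whichever residue class P1 chooses.

\begin{lemma}\label{lemma-regular}
For $k=3$, no section is regular. For $k=4,5$, a spare has appeared in each regular section by the end of P1's last non-losing move in row~$5$ of that section.
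\end{lemma}
\begin{proof}
Number the columns of a regular section from~1. If a link contains a tall column, then its cells in rows 1 and 2 are all filled, and P1 owns exactly one of them in each row.

\emph{Case $k=3$.} One of the columns $4,6,8$ is short; call it $s$. Then $s+3$ is short, and $s-2$, $s-1$, $s+1$, $s+2$, $s+4$, $s+5$ are tall. Consider P1's two cells in rows 1 and 2 of the domino $\{s-1,s\}$. They are not both in column $s-1$, since P1 owns $(s-1,3)$. They are not in different columns, since P1 owns both $(s-2,3)$ and $(s+1,3)$. Hence P1 owns $(s,2)$. The same argument for the domino $\{s+3,s+4\}$ shows that P1 owns $(s+3,2)$. But P1 also owns a row-1 cell of the domino $\{s+1,s+2\}$, and therefore owns one of the lines
\[
(s+1,1),\ (s,2),\ (s-1,3)
\qquad\text{or}\qquad
(s+2,1),\ (s+3,2),\ (s+4,3).
\]
This is impossible before the losing move.

In the remaining cases, consider the position just after P1's last non-losing move in row~5 of the section. Every tall column of the section is already filled through row~5.

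\emph{Case $k=4$.} The \texttt{M} links are $\{5+19j,\,13+19j\}$ for $0\leq j\leq3$. The two columns of each are congruent modulo~4, and all four residues occur. Choose the link whose residue differs by two from that of the short columns. P1 owns $(m,2)$ for one of its columns $m$. The columns $m-1$ and $m+1$ are tall and linked, so P1 owns $(m+\sigma,2)$ for some $\sigma=\pm1$.

Put $s=m+2\sigma$. The columns $m$, $m+\sigma$, and $m+3\sigma$ are tall, which gives (S1). Condition (S2) is witnessed by the diagonal
\[
(m,2),\ (m+\sigma,3),\ (s,4),\ (m+3\sigma,5).
\]
Condition (S3) holds because P1 owns $(s-\sigma,2)$ and column $s+2\sigma=m+4\sigma$ is unlinked. Also, $s$ forms a domino with the tall column $m+3\sigma$, so its height is at least two.

\emph{Case $k=5$.} The \texttt{M} links are $\{4i+1,\,4i+21\}$ for $1\leq i\leq5$. The two columns of each are congruent modulo~5, and all five residues occur. Choose the link whose residue exceeds that of the short columns by two. P1 owns $(m,2)$ for one of its columns $m$.

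Put $s=m-2$. The other columns of the window $\{m-3,\dots,m+1\}$ are tall, which gives (S1). Column $m+1$ is unlinked, so P1 owns $(m+1,1)$, and (S2) is witnessed by
\[
(m+1,1),\ (m,2),\ (m-1,3),\ (s,4),\ (m-3,5).
\]
Also, $s$ forms a domino with the tall column $m-1$, so its height is at least two.

In both cases, (S1) shows that P1 does not own $(s,3)$. This cell is therefore either a spare now, or a former spare that P2 has already used.
\end{proof}

We can now count the columns that end the game nearly empty.

\begin{theorem}\label{thm-fast}
Let $k\in\{3,4,5\}$ and $w\geq k$, and let $h\geq k+3$ be even. Then
\[
L(k,w,h)\leq 1+wh-(h-k-3)\left(\frac{w+\lfloor w/b_k\rfloor}{k}-2\right).
\]
\end{theorem}
\begin{proof}
Let P2 use the holding strategy, and suppose that $R$ of the $n$ sections turn out to be regular.

First we count short columns. Each of the $w-k+1$ windows contains at least one. Each of the $n-R$ sections that are not regular contains a window with at least two, and these windows are distinct. A column belongs to at most $k$ windows, so the number of short columns is at least
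\[
\frac{w-k+1+n-R}{k}\geq\frac{w+n-R}{k}-1 .
\]

Next we count held columns. For each regular section, mark P1's last non-losing move in its fifth row, and put the $R$ marked moves in chronological order. We claim that at least $\lfloor j/(k-1)\rfloor$ columns are held after P2 answers the $j$th marked move. Suppose that fewer are held just before this answer. By induction, the number held is then exactly $\lfloor j/(k-1)\rfloor-1$. At least $j$ spares have appeared, by Lemma~\ref{lemma-regular}, and only reserved spares are ever used. The number of unreserved spares is therefore at least
\[
j-(k-1)\left(\left\lfloor\frac{j}{k-1}\right\rfloor-1\right)\geq k-1 .
\]
The marked move is in row~5, so its column was not held before, and P2 holds it now. This proves the claim. In the end, at least $\lfloor R/(k-1)\rfloor\geq R/k-1$ columns are held.

Held columns are tall, so no column has been counted twice. Just before P1's losing move, at least $(w+n)/k-2$ columns thus have height at most $k+3$. Each has at least $h-k-3$ empty cells, which gives the bound.
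\end{proof}

\begin{corollary}\label{cor-fast}
For $k=3,4,5$, as $w,h\to\infty$ with $h$ even,
\[
\limsup\frac{L(k,w,h)}{wh}\leq 1-\frac1k-\frac1{k\,b_k}
<1-\frac1k=\lim\frac{T(k,w,h)}{wh}.
\]
\end{corollary}
\begin{proof}
Divide the bound of Theorem~\ref{thm-fast} and the formula~\eqref{eq-T} by $wh$.
\end{proof}

Against take-even, P1 does last until move $T(k,w,h)$, simply by avoiding every $k$th column. Corollary~\ref{cor-fast} therefore shows that the holding strategy is strictly faster on all sufficiently wide and tall boards of even height. For example, in \mcf with $w=7600$ and $h=1000$, Theorem~\ref{thm-fast} saves more than $9500$ moves. We have not optimized the constants.

\section{Discussion and Conclusion}

We have measured how far the winning strategies of Steele and Larremore can be accelerated. They are exactly optimal on the standard board, at every even height up to $2k-2$, and at every height $h\geq2$ when $k\geq8$. For $k=3,4,5$ on large boards of even height, they can be improved by a constant factor and by no more than a constant factor.

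The defenses in Theorems~\ref{thm-short} and~\ref{thm-eight} never use the fact that the attacker must also avoid connecting. In those cases, an attacker who was allowed to connect freely could not win any sooner. It is also notable how little the shortcut changes. The holding strategy differs from take-even only by moves in the bottom three rows, yet the number of moves it saves grows with the area of the board.

Several gaps remain. For \mcf on large boards of even height, the fraction of the board filled under optimal play is asymptotically between $1/2$ and $227/304$, and we do not know its value. We have also not treated odd heights for $k\leq7$. The most definite open problem concerns the threshold. Formula~\eqref{eq-T} gives the exact length on every board with $w\geq k$ and $h\geq2$ when $k\geq8$, and fails to do so when $k=3,4,5$. What happens for $k=6$ and $k=7$?

\end{document}
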